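# Instability of the zero-error equilibrium in fixed-time dynamic surface control of pure-feedback systems with a common rational exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fixed-time dynamic surface controller of Guo, Hu, Hao, Čelikovský and Hu uses one fractional exponent in all its filters and virtual controls, and its analysis leaves a residual error. This paper asks whether that residual is real in the most favourable setting: zero reference, no disturbance, and constant symmetric state bounds or none. The plant is any $C^1$ pure-feedback system of order $n\ge2$ with an equilibrium and positive control coefficients at the origin. For every rational exponent $r\in(0,1)$, all gains and all filter time constants, the zero-error equilibrium is shown to be unstable. The peak output caused by an arbitrarily small output offset initially grows like $t^{(n+r)/(1-r^{n+1})}$. For second-order plants satisfying two sign conditions, no nonzero plant state converges to zero under the usual filter initializations. By contrast, stage exponents with $r_{i+1}<2-1/r_i$ give local finite-time stability for all gains.

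**Keywords:** fixed-time control, dynamic surface control, pure-feedback systems, instability, homogeneous approximation

**Classification:** 93D15, 93D40, 34D20

## 1. Introduction

Fractional powers are put into a feedback law to make the state reach its target in finite time [2]. Adding powers greater than one can make the **settling time** bounded over all initial states, which is known as fixed-time stability [3, 4]. In homogeneous designs for triangular systems, the fractional exponents change from stage to stage according to a precise rule [5].

**Dynamic surface control** simplifies recursive design by filtering each virtual control instead of differentiating it. With linear filters and suitable gains, it achieves semiglobal exponential regulation [6]. Fractional-power filters were later used for fixed-time designs [7]. Guo, Hu, Hao, Čelikovský and Hu [1] combined a **fixed-time dynamic surface control (FDSC)** filter with a unified constraint transformation for uncertain pure-feedback systems. Their design uses the same fractional exponent, a ratio of odd integers, at every stage.

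The Lyapunov inequality in [1] contains an additive term and therefore describes convergence only to a residual set. Such conclusions are common, as the recent review [8] documents. Part of the additive term comes from Young's inequality and remains even for an undisturbed chain of integrators. One might therefore expect the residual to be an artefact of the estimate. Does the FDSC loop stabilize the origin when there is nothing to track and nothing to reject?

Several earlier results bear on this question. Boiko and Fridman [9] showed by frequency-domain methods that unmodelled actuators make continuous fractional-power controllers chatter. The closest work is that of Mendoza-Avila, Efimov, Fridman and Moreno [10], who interconnect a stable homogeneous system with stable homogeneous parasitic dynamics. Depending on the two degrees, they obtain global, local or practical stability. These are sufficient conditions, and a practical stability bound does not decide whether the equilibrium is stable. On the negative side, Anosov [11] proved that relay loops of relative degree at least three are unstable. Oscillatory solutions of higher-order Emden–Fowler equations are also classical [12]. An FDSC loop, however, feeds back the whole state and has no unmodelled dynamics.

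We know of no earlier result that decides the stability of this equilibrium. There are two difficulties. The closed loop has no linearization and is not homogeneous. Moreover, its filters can act on different time scales, some much faster and some much slower than the plant. The key observation is that both kinds of filter produce the same limiting nonlinearity. On a suitable scale, the controller then responds to the output alone.

The contributions are the following. They concern regulation at zero, with constant symmetric bounds or none, for the plants of Assumption 2.4.

1) The controller of [1] is shown to be unstable for every order $n\ge2$, every rational exponent and all gains, and the exact order of escape is found. Feeding the last filter derivative forward does not help when $n\ge3$.

2) For $n=2$, under two sign conditions and the usual filter initializations, no nonzero plant state converges to the origin.

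3) The cause is located in the exponents. The inequalities $r_{i+1}<2-1/r_i$ give local finite-time stability for all gains. If all of them are strictly reversed and a nonresonance condition holds, the controller is unstable for all gains.

Section 2 gives two lemmas and the closed loop. Section 3 states the results, Section 4 treats examples, and Section 5 concludes. The main proofs are in the Appendix.

## 2. Preliminaries and problem formulation

### 2.1. Preliminaries

Write $\lceil s\rfloor^r=|s|^r\operatorname{sgn}s$. All vector fields below are continuous. Solutions are maximal and need not be unique, and each statement applies to all of them.

**Definition 2.1.** An equilibrium is *stable* if, for each of its neighbourhoods, all solutions starting sufficiently close remain in that neighbourhood. It is *locally finite-time stable* if, in addition, all solutions starting sufficiently close reach it in finite time.

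For $X\in\mathbb R^N$, put $X_{N+1}=-X_1$ and define
$$O_j=\{X:\ X_1,\dots,X_j>0,\ \ X_{j+1},\dots,X_N<0\},\qquad 1\le j\le N.$$
Let $\mathcal C$ be the closure of the union of the orthants $\pm O_j$. It consists of the vectors with at most one sign change, zeros being ignored. This cone comes from the theory of monotone cyclic feedback systems [13]. The next two lemmas are classical in spirit [11, 12, 13]. They are proved in Appendix A because they are needed without uniqueness of solutions.

**Lemma 2.2.** *Let $X$ be a $C^1$ curve. Suppose that, for some $L\ge0$ and all $i$,*
$$\dot X_i\operatorname{sgn}X_{i+1}>-L|X_i|\quad\text{whenever } X_{i+1}\ne0 \text{ and } X_iX_{i+1}\le0. \tag{1}$$
*If $X(t_0)\in\mathcal C\setminus\{0\}$, then $X$ lies in one orthant $\pm O_j$ on some interval $(t_0,t_0+h)$. If the first nonzero entry of $X(t_0)$ is positive, this orthant is $O_j$, where $j$ indexes the last positive entry.*

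**Lemma 2.3.** *Let $N\ge3$, $c_i>0$, $0<q_i\le1$ and $q_1=1$. Every solution of*
$$\dot X_i=c_i\lceil X_{i+1}\rfloor^{q_i},\qquad i=1,\dots,N, \tag{2}$$
*that starts in $\mathcal C\setminus\{0\}$ is unbounded on $[0,\infty)$. Outside a discrete set of times, it lies in the union of the orthants $\pm O_j$.*

### 2.2. Problem formulation

Consider the pure-feedback system of order $n\ge2$
$$\dot x_i=f_i(x_1,\dots,x_{i+1}),\quad i=1,\dots,n,\qquad x_{n+1}=u,\qquad y=x_1. \tag{3}$$

**Assumption 2.4.** Each $f_i$ is $C^1$, $f_i(0)=0$, and $g_i:=\dfrac{\partial f_i}{\partial x_{i+1}}(0)>0$.

Throughout, the reference is zero and the constraints are $|x_i|<h_i$, with constants $h_i\in(0,\infty]$. The unified transformation of [1] and its derivative become
$$\xi_i=\frac{h_i}{2}\ln\frac{h_i+x_i}{h_i-x_i},\qquad \varphi_i=\frac{h_i^2}{h_i^2-x_i^2}.$$
If $h_i=\infty$, then $\xi_i=x_i$ and $\varphi_i=1$.

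We allow each stage its own exponent $r_i\in(0,1)$ and fix $p>1$. Let $a_2,\dots,a_n$ be the filter states. Put $\zeta_i=\xi_i-a_i$ and $v_i=\dot a_i$, with $a_1=v_1=\zeta_0=0$. The controller is
$$
\begin{aligned}
\lambda_i\dot a_i&=\lceil\alpha_{i-1}-a_i\rfloor^{r_i}+\lceil\alpha_{i-1}-a_i\rfloor^{p}+\alpha_{i-1}-a_i\qquad(i\ge2),\\
\alpha_i&=-K_i-\varphi_i\zeta_i+\varphi_i^{-1}(v_i-\varphi_{i-1}\zeta_{i-1}),\\
K_i&=\rho_i\theta_i\varphi_i\mu_i^2\zeta_i+\varphi_i^{-1}\big(k_i\lceil\zeta_i\rfloor^{r_i}+k_i'\lceil\zeta_i\rfloor^{p}\big),\\
\dot\theta_i&=\rho_i\varphi_i^2\mu_i^2\zeta_i^2-\sigma_i\lceil\theta_i\rfloor^{r_i}-\sigma_i'\lceil\theta_i\rfloor^{p}.
\end{aligned}\tag{4}
$$
The *design parameters* $\lambda_i,k_i,k_i',\rho_i,\sigma_i,\sigma_i'$ are positive. The $\mu_i$ are bounded continuous functions of $x$, supplied in [1] by a neural network. The adaptive gains $\theta_i$ start nonnegative and hence stay nonnegative. Two terminal laws are considered:
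$$u=-K_n-\varphi_n^{-1}\big(v_n^2+\varphi_{n-1}^2\zeta_{n-1}^2\big)\zeta_n, \tag{D}$$
$$u=\alpha_n. \tag{F}$$
The damping law (D) with $r_1=\dots=r_n$ is the controller of [1]. The feedforward law (F) treats $v_n$ as classical dynamic surface control does.

Put $z=(\xi_1,\dots,\xi_n,a_2,\dots,a_n)$. The problem is to decide the stability of the **zero-error equilibrium** $(z,\theta)=0$.

Fix $\Theta>0$ and write $\ell_i=1/\lambda_i$ and $\xi_{n+1}=u$. As $z\to0$, uniformly for $\theta\in[0,\Theta]^n$,
$$
\begin{aligned}
\dot\xi_i&=(g_i+o(1))\,\xi_{i+1}+O(|\xi_1|+\dots+|\xi_i|),\\
v_i&=(\ell_i+o(1))\lceil\alpha_{i-1}-a_i\rfloor^{r_i}\qquad(i\ge2),\\
\alpha_i&=-(k_i+o(1))\lceil\zeta_i\rfloor^{r_i}+(1+o(1))\,v_i+O(|\zeta_{i-1}|),\\
u&=-(k_n+o(1))\lceil\zeta_n\rfloor^{r_n}\ \text{ for (D)},\qquad u=\alpha_n\ \text{ for (F)}.
\end{aligned}\tag{5}
$$
Choose a compact neighbourhood $U$ of $z=0$ on which each coefficient containing $o(1)$ is within a factor of two of its limit, and on which $\rho_i\varphi_i^2\mu_i^2\zeta_i^2<\sigma_i\Theta^{r_i}$. Then $\theta$ cannot leave $[0,\Theta]^n$ while $z\in U$.

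The local proofs use the equations for $z$ only through (5). It is therefore immaterial that [1] omits the factor $\varphi_i^{-1}$ from $K_i$ at the intermediate stages.

## 3. Main results

Subsection 3.1 treats instability, and Subsection 3.2 shows how the exponents can remove it. Both use the numbers
$$P_0=1,\qquad P_i=r_1\cdots r_i,\qquad d_i=P_{i-1}-P_i.$$
They satisfy
$$d_{i+1}-d_i=P_i\,(2-1/r_i-r_{i+1}). \tag{6}$$

### 3.1. Instability for all gains

Define the escape exponent
$$w=\frac{n+r_n}{1-r_nP_n}\ \text{ for (D)},\qquad w=\frac{n}{1-P_n}\ \text{ for (F)}.$$

**Theorem 3.1.** *Let Assumption 2.4 hold. Use (D) with $n\ge2$ or (F) with $n\ge3$. Suppose that*
$$r_{i+1}>2-1/r_i\quad(1\le i\le n-1), \tag{7}$$
*and that the nonresonance condition*
$$d_iw\ne1\quad(2\le i\le n-1) \tag{8}$$
*holds. Then the zero-error equilibrium is unstable for all design parameters. More precisely, for each choice of these parameters and each $\Theta>0$, there are $c,C,\delta,T>0$ such that the following hold whenever $\theta(0)\in[0,\Theta]^n$.*

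*(1) If $0<|y(0)|\le\delta$ and $x_i(0)=a_i(0)=0$ for $i\ge2$, then the solution exists on $[0,T]$ and*
$$c\,(|y(0)|+t^w)\le\max_{0\le s\le t}|y(s)|\le C\,(|y(0)|+t^w),\qquad 0\le t\le T. \tag{9}$$

*(2) There is an open set of initial values $z(0)$, with the origin in its closure, from which $|y|$ attains a value of at least $cT^w$ by time $T$.*

Proof. See Appendix B.

**Corollary 3.2.** *Let Assumption 2.4 hold and let $r_1=\dots=r_n=r\in(0,1)$ be rational. Then the conclusions of Theorem 3.1 hold for (D) with $n\ge2$ and for (F) with $n\ge3$. For each $n$, they also hold for all but finitely many irrational $r$.*

Proof. Condition (7) is the inequality $r+1/r>2$. The equation $d_iw=1$ reads
$$1+r+\dots+r^{n}-(n+r)r^{i-1}=0\quad\text{for (D)},$$
$$1+r+\dots+r^{n-1}-nr^{i-1}=0\quad\text{for (F)}.$$
For $2\le i\le n-1$, the left-hand sides are monic integer polynomials with constant term $1$. They have finitely many roots, and their only possible rational roots are $\pm1$. ∎

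**Remark 3.3.** Corollary 3.2 covers every exponent admitted in [1]. Theorem 3.3(1) of [1] asserts practical fixed-time stability, and Definition 2.3 there includes Lyapunov stability. In that sense the assertion fails in the present setting. A bound on the error by a positive residual is not contradicted.

**Remark 3.4.** The proof exhibits the following mechanism on the escape scale. A *fast* filter copies its input, so $\zeta_i\approx-\alpha_{i-1}$ and $\alpha_i\approx k_i\lceil\alpha_{i-1}\rfloor^{r_i}$. A *slow* filter hardly moves, but its derivative is fed forward, so $\alpha_i\approx\ell_i\lceil\alpha_{i-1}\rfloor^{r_i}$. In both cases the measurement of $x_i$ drops out. For (F), the limit is
$$y^{(n)}=-b\lceil y\rfloor^{P_n},\qquad b>0.$$
For (D), the last filter adds one more integrator to this loop.

An unstable equilibrium can still attract solutions. For second-order plants, more can be proved.

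**Theorem 3.5.** *Let Assumption 2.4 hold with $n=2$, and use (D) with $r_2>2-1/r_1$. Suppose that*
$$x_2f_1(0,x_2)>0\quad(0<|x_2|<h_2),\qquad u\,f_2(x_1,0,u)>0\quad(|x_1|<h_1,\ u\ne0). \tag{10}$$
*For each choice of design parameters there is $\delta>0$ such that every solution on $[0,\infty)$ with $x(0)\ne0$ and $x_1(0)a_2(0)\le0$ satisfies*
$$\limsup_{t\to\infty}|x(t)|\ge\delta.$$
*This includes both usual initializations, $a_2(0)=\alpha_1(0)$ and $a_2(0)=0$.*

Proof. See Appendix C.

### 3.2. Stability with graded exponents

**Theorem 3.6.** *Let Assumption 2.4 hold, use either (D) or (F), and suppose that*
$$r_{i+1}<2-1/r_i\qquad(1\le i\le n-1). \tag{11}$$
*Then the zero-error equilibrium is locally finite-time stable for all design parameters.*

Proof. See Appendix D.

**Remark 3.7.** Condition (11) can be met at every order by ratios of odd integers. For any odd $M>2n^2$, take
$$r_i=\frac{M-2i^2}{M-2(i-1)^2}.$$
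Equality in (11) is the usual relation between homogeneous weights [2, 5]. The strict inequalities make each stage faster near the origin than the preceding one. This comparison follows the idea used for two homogeneous subsystems in [10]. Theorem 3.1 supplies a negative counterpart. In particular, for (D) with $n=2$, the two theorems decide stability for all exponents off the curve $r_2=2-1/r_1$.

## 4. Examples

**Example 4.1.** The plant simulated in [1] is
$$\dot x_1=x_1+x_2+x_2^2,\qquad \dot x_2=x_1x_2+u+0.1\sin u,$$
and the exponent used there is $r=97/99$. Take the zero reference and constant symmetric bounds with $h_2\le1$. Assumption 2.4 and (10) hold. Thus (D) makes the equilibrium unstable, with $w\approx50.17$, and no nonzero plant state converges to zero under either usual initialization. Changing only the second-stage exponent to $93/95<95/97$ gives local finite-time stability.

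**Example 4.2.** The size of the effect depends strongly on $r$. Keep only the leading terms of (D) for the double integrator:
$$\dot x_1=x_2,\qquad \dot x_2=k_2\lceil a-x_2\rfloor^r,\qquad \dot a=-\ell\big\lceil k_1\lceil x_1\rfloor^r+a\big\rfloor^r. \tag{12}$$
Put $S=(k_1^{2-r}/k_2)^{1/(1-r)^2}$. Measure $x_1$ in units of $S$, both $x_2$ and $a$ in units of $k_1S^r$, and time in units of $S^{1-r}/k_1$. The gains $(k_1,k_2,\ell)$ become $(1,1,\ell/k_2)$.

Hence doubling both $k_2$ and $\ell$ divides the output scale by exactly $2^{1/(1-r)^2}$. This factor is about $4.8$ for $r=1/3$ and about $2^{2450}$ for $r=97/99$. For $r$ near one, the instability can therefore lie far below numerical resolution.

**Example 4.3.** Theorem 3.1 excludes (F) with $n=2$. Consider the filter in (12) together with
$$\dot x_1=x_2,\qquad\dot x_2=gu,\qquad u=\dot a-k_2\lceil\zeta\rfloor^r,\qquad \zeta=x_2-a.$$
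We show that the origin is stable for $g=1$ and unstable for every $g\in(0,1)$. Thus the restriction $n\ge3$ is needed for loops of the form (5), although this exception tolerates no loss of input gain.

Put $H(x_1)=\ell k_1^r|x_1|^{1+r^2}/(1+r^2)$ and $\Delta=\dot a+H'(x_1)$. Monotonicity and Hölder continuity of $\lceil\cdot\rfloor^r$ give $a\Delta\le0$ and $|\Delta|\le2\ell|a|^r$.

For $g=1$,
$$\dot\zeta=-k_2\lceil\zeta\rfloor^r,\qquad \frac{d}{dt}\Big(\frac{a^2}{2}+H\Big)=a\Delta+H'\zeta\le|H'||\zeta|.$$
Here $|\zeta|$ is nonincreasing, $\int_0^\infty|\zeta|\,dt=|\zeta(0)|^{2-r}/(k_2(2-r))$, and $H'$ is bounded on $\{H\le1\}$. Stability follows.

For $g<1$, put $E=x_2^2/2+gH$ and $W=(1-g)E-(x_2-ga)^2/2$. Then
$$\dot W=g^2k_2|\zeta|^{1+r}+g(1-g)x_2\Delta.$$
Take a state with $W>0$ and write $E=\varepsilon^{2w-2}$, where $w=2/(1-r^2)$. Divide $t,x_1,x_2,a$ by $\varepsilon,\varepsilon^w,\varepsilon^{w-1},\varepsilon^{w-1}$, respectively. The scaled initial states are bounded. As $\varepsilon\to0$, subsequences of the scaled solutions converge uniformly on $[0,1]$ to solutions of
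$$X_1'=X_2,\qquad X_2'=-gH'(X_1),\qquad A'=-H'(X_1)$$
with $X_2^2/2+gH(X_1)=1$.

In each limit, $X_1$ has isolated zeros and $X_2-A$ is nonconstant. Also, $\varepsilon^{-r(w-1)}\Delta$ is bounded, and it tends to zero wherever $X_1\ne0$ because $w-1>rw$. By compactness and bounded convergence, there are $c,\varepsilon_0>0$ such that
$$W(t+\varepsilon)-W(t)\ge c\,\varepsilon^{1+(1+r)(w-1)}\qquad\text{if }W(t)>0\text{ and }\varepsilon\le\varepsilon_0.$$
Since $E\ge W$, these increments stay bounded away from zero under iteration. So $E$ eventually exceeds $\varepsilon_0^{2w-2}$. Every state $(x_1,0,0)$ with $x_1\ne0$ has $W>0$, which proves instability.

## 5. Conclusions

For regulation at zero under Assumption 2.4, with constant symmetric bounds or none, no tuning of the gains makes the controller of [1] Lyapunov stable. The obstruction is its common fractional exponent. Grading the exponents according to (11) gives local finite-time stability with the same controller structure.

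The theorems leave open resonant exponents and exponent sequences that satisfy neither (7) nor (11). For $n\ge3$, they do not decide whether an escaping solution can later return and converge.

## Appendix

### A. Proofs of Lemmas 2.2 and 2.3

**Proof of Lemma 2.2.** Nonzero coordinates keep their signs for a short time. Suppose that $X_i(t_0)=0$ and $X_{i+1}>0$ on $(t_0,t_0+h)$. By (1), the function $e^{-Lt}X_i$ has positive derivative wherever it is nonpositive on this interval. Hence $X_i>0$ there. The opposite sign is treated in the same way.

Going backwards around the cycle from a nonzero coordinate, each vanishing coordinate therefore takes the sign of its successor. After replacing $X$ by $-X$ if necessary, the first nonzero entry of $X(t_0)$ is positive. All entries up to the last positive one then become positive. All later entries become negative, since $X_{N+1}=-X_1$. ∎

**Proof of Lemma 2.3.** Solutions are global because $q_i\le1$, and (1) holds with $L=0$.

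In $O_j$, every $|X_i|$ with $i\ne j$ increases strictly, while $X_j$ decreases at an increasing speed. So $X_j$ reaches zero in finite time, and the solution passes to $O_{j-1}$, where $O_0=-O_N$. By symmetry it continues around the cycle of orthants.

We next show that each half-turn amplifies $X_2$. Suppose that $X(s)\ge0$ componentwise and $X_2(s)>0$. By Lemma 2.2, the solution enters some $O_j$ with $j\ge2$. Let $s_0\ge s$ be the time at which it enters $O_2$, and let $s'$ be the time at which it next leaves $O_1$.

The coordinate $X_2$ increases on $[s,s_0]$ and decreases on $[s_0,s']$. On the latter interval, $b=-\dot X_2=c_2|X_3|^{q_2}$ is strictly increasing. Moreover, $b(s_0)=0$, $X_1(s')=0$, and $X_1>0$ in between. Integration by parts gives
$$\frac{c_1}{2}\big(X_2(s')^2-X_2(s_0)^2\big)=-\int_{s_0}^{s'}b\,dX_1=\int_{s_0}^{s'}X_1\,db>0.$$
Consequently,
$$|X_2(s')|=\max_{[s,s']}|X_2|>|X_2(s)|. \tag{13}$$

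Let $s_1<s_2<\cdots$ be the exit times from $\pm O_1$. At each of them, $X$ or $-X$ satisfies the hypothesis leading to (13). The numbers $X_2(s_k)$ thus alternate in sign and increase in modulus. By continuity, $s_k\to\infty$.

Suppose that $X$ is bounded. Then $|X_2(s_k)|\uparrow M\in(0,\infty)$, and $|X_2|\le M$ on $[s_1,\infty)$. By the Arzelà–Ascoli theorem, a subsequence of $\pm X(s_k+\cdot)$ converges locally uniformly to a solution $Y$ of (2) with $Y(0)\ge0$, $Y_2(0)=M$ and $|Y_2|\le M$. This contradicts (13). ∎

### B. Proof of Theorem 3.1

**Step 1: Weights.** Put $w_F=n/(1-P_n)$. By (6) and (7), $d_1>\dots>d_n$. Comparing averages gives
$$\frac{1-P_i}{i}>\frac1{w_F}>d_n\qquad(1\le i<n).$$
For (D), the number $w$ solves
$$(1-P_n)w-n=r_n(1-d_nw).$$
The left side increases and vanishes at $w_F$. The right side decreases and vanishes at $1/d_n$. Hence $w_F<w<1/d_n$ in this case.

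Put $w_i=w-i+1$ for $1\le i\le n$, and $m_i=P_iw$ for $0\le i\le n$. For both laws,
$$w_i>m_{i-1}\quad(2\le i\le n),\qquad d_nw<1. \tag{14}$$
Call filter $i$ *fast* if $d_iw>1$ and *slow* if $d_iw<1$. By (8) and (14), every filter is one or the other, and filter $n$ is slow.

- For (F), let $N=n$ and $I=\{2,\dots,n\}$. Here $w_n=m_n+1$.
- For (D), let $N=n+1$, $I=\{2,\dots,n-1\}$ and $w_{n+1}=m_n+1$. Here $w_n=r_nw_{n+1}+1$, and $w>w_F$ gives $w_n>w_{n+1}$.

In both cases $N\ge3$.

**Step 2: Scaling.** For $0<\varepsilon\le1$, put $t=\varepsilon\tau$ and
$$X_i=\frac{\xi_i}{\varepsilon^{w_i}},\qquad(\tilde a_i,\tilde\zeta_i)=\frac{(a_i,\zeta_i)}{\varepsilon^{m_{i-1}}},\qquad(\tilde\alpha_i,\tilde v_i)=\frac{(\alpha_i,v_i)}{\varepsilon^{m_i}}\qquad(i\le n).$$
For (D), also put $X_{n+1}=a_n/\varepsilon^{w_{n+1}}$, so that $\tilde a_n=\varepsilon^{1-d_nw}X_{n+1}$.

By (5), $\tilde\zeta_1=X_1$ and $\tilde\alpha_1=-(k_1+o(1))\lceil X_1\rfloor^{r_1}$. For $i\ge2$, with primes denoting $d/d\tau$,
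$$
\begin{aligned}
\tilde\zeta_i&=\varepsilon^{w_i-m_{i-1}}X_i-\tilde a_i,\\
\tilde a_i'&=\varepsilon^{1-d_iw}\,\tilde v_i,\qquad \tilde v_i=(\ell_i+o(1))\lceil\tilde\alpha_{i-1}-\tilde a_i\rfloor^{r_i},\\
\tilde\alpha_i&=-(k_i+o(1))\lceil\tilde\zeta_i\rfloor^{r_i}+(1+o(1))\tilde v_i+O\big(\varepsilon^{m_{i-2}-m_i}|\tilde\zeta_{i-1}|\big).
\end{aligned}\tag{15}
$$
The equations for $X\in\mathbb R^N$ are
$$
\begin{aligned}
X_i'&=(g_i+o(1))X_{i+1}+O(\varepsilon|X|)&&(i<n),\\
X_n'&=(g_n+o(1))\tilde\alpha_n+O(\varepsilon|X|)&&\text{for (F)},\\
X_n'&=(g_nk_n+o(1))\lceil X_{n+1}-\varepsilon^{w_n-w_{n+1}}X_n\rfloor^{r_n}+O(\varepsilon|X|)&&\text{for (D)},\\
X_{n+1}'&=\tilde v_n&&\text{for (D)}.
\end{aligned}\tag{16}
$$

Define $b_1=k_1$. Set $b_i=k_ib_{i-1}^{r_i}$ if filter $i$ is fast, and $b_i=\ell_ib_{i-1}^{r_i}$ if it is slow. Choose $\gamma>0$ smaller than $1-d_iw$ for all slow filters. Write $\|X\|=\max_i|X_i|^{1/w_i}$.

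For any $\varepsilon>0$, let $G_\varepsilon$ be the set of states $z$ whose $\varepsilon$-scaled coordinates satisfy $X\in\mathcal C$, $\|X\|=1$ and
$$|\tilde a_i|\le2b_{i-1}\ \text{ for fast }i\in I,\qquad|\tilde a_i|\le\varepsilon^\gamma\ \text{ for slow }i\in I. \tag{17}$$

**Step 3: A priori bound.** Suppose that $\|X(0)\|\le1$, that (17) holds initially, and that $\theta(0)\in[0,\Theta]^n$. While $z\in U$, the derivative $\tilde a_i'$ has the sign of $\tilde\alpha_{i-1}-\tilde a_i$. Therefore
$$|\tilde a_i(\tau)|\le\max\Big\{|\tilde a_i(0)|,\ \max_{[0,\tau]}|\tilde\alpha_{i-1}|\Big\}.$$
Let $M(\tau)=1+\max_{[0,\tau]}|X|$. Since $r_i<1$, induction in (15) bounds $\tilde a_i,\tilde\zeta_i,\tilde v_i,\tilde\alpha_i$ by constant multiples of $M(\tau)$. Equations (16) and Gronwall's inequality then give
$$M(\tau)\le C_1e^{C_1\tau}, \tag{18}$$
with $C_1$ independent of $\varepsilon$.

All weights are positive. On any fixed bounded $\tau$-interval, the solution therefore exists and stays in $U$ for small $\varepsilon$. Moreover, $z\to0$ uniformly on that interval as $\varepsilon\to0$.

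**Step 4: The limit system.** Take any sequence $\varepsilon\to0$ and solutions with $z(0)\in G_\varepsilon$ and $\theta(0)\in[0,\Theta]^n$. By Step 3 and the Arzelà–Ascoli theorem, a subsequence of $X$ converges locally uniformly to a curve $Y$ with $Y(0)\in\mathcal C$ and $\|Y(0)\|=1$.

Put $\beta_i=-b_i\lceil Y_1\rfloor^{P_i}$. We prove by induction that $\tilde\alpha_i\to\beta_i$ locally uniformly on $(0,\infty)$. This is clear for $i=1$. Assume it for $i-1$.

If filter $i$ is slow, then $\tilde a_i(0)\to0$ and, on bounded intervals,
$$\tilde a_i(\tau)-\tilde a_i(0)=O(\varepsilon^{1-d_iw})=o(\varepsilon^\gamma). \tag{19}$$
By (14) and (15), $\tilde\zeta_i\to0$. Both $\tilde v_i$ and $\tilde\alpha_i$ then tend to $\ell_i\lceil\beta_{i-1}\rfloor^{r_i}=\beta_i$.

If filter $i$ is fast, fix a compact set $J\subset(0,\infty)$ and $\eta>0$. There is $h\in(0,\min J)$ such that, for all small $\varepsilon$,
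$$|\tilde\alpha_{i-1}(s)-\beta_{i-1}(\tau)|\le\eta\qquad(\tau\in J,\ \ \tau-h\le s\le\tau).$$
On this window, whenever $\tilde a_i$ is outside $[\beta_{i-1}(\tau)-2\eta,\ \beta_{i-1}(\tau)+2\eta]$, it moves towards that interval with speed at least
$$\tfrac12\ell_i\eta^{r_i}\varepsilon^{1-d_iw}\to\infty.$$
Since $\tilde a_i$ is bounded, it lies in the interval at time $\tau$ for small $\varepsilon$. Thus $\tilde a_i\to\beta_{i-1}$ uniformly on $J$. By (14) and (15), $\tilde v_i\to0$ and $\tilde\zeta_i\to-\beta_{i-1}$. Hence $\tilde\alpha_i\to k_i\lceil\beta_{i-1}\rfloor^{r_i}=\beta_i$, which completes the induction.

Bounded convergence in the integral form of (16) now gives $Y_i'=g_iY_{i+1}$ for $i<n$, together with
$$Y_n'=-g_nb_n\lceil Y_1\rfloor^{P_n}\quad\text{for (F)},$$
$$Y_n'=g_nk_n\lceil Y_{n+1}\rfloor^{r_n},\qquad Y_{n+1}'=-b_n\lceil Y_1\rfloor^{P_n}\quad\text{for (D)}.$$
Both systems have the form (2). By Lemma 2.3, there is $\tau_*>0$ such that $Y(\tau_*)$ lies in an orthant $\pm O_j$ and $\|Y(\tau_*)\|>2$.

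**Step 5: Doubling the scale.** We claim that there are $\varepsilon_0,C_0>0$ with the following property. If $z(0)\in G_\varepsilon$, $\varepsilon\le\varepsilon_0$ and $\theta(0)\in[0,\Theta]^n$, then at some time $t\le C_0\varepsilon$,
$$z(t)\in G_{\varepsilon'}\ \text{ for some }\varepsilon'\ge2\varepsilon,\qquad|\xi_1(t)|\ge(\varepsilon')^w/C_0,\qquad\theta(t)\in[0,\Theta]^n. \tag{20}$$

Otherwise, for each positive integer $\nu$ there is a counterexample with $\varepsilon\le1/\nu$ and $C_0=\nu$. Apply Step 4 to this sequence. Put $t=\varepsilon\tau_*$, $\Lambda=\|X(\tau_*)\|$ and $\varepsilon'=\Lambda\varepsilon$. For large $\nu$ in the subsequence, the following hold.

- We have $\Lambda>2$ and $X(\tau_*)\in\mathcal C$, because the orthants are open.
- For fast $i\in I$, $|\tilde a_i(\tau_*)|\to b_{i-1}|Y_1(\tau_*)|^{P_{i-1}}$. Hence $|\tilde a_i(\tau_*)|\le2b_{i-1}\Lambda^{m_{i-1}}$.
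- For slow $i\in I$, (19) gives $|a_i(t)|\le(1+o(1))\varepsilon^{m_{i-1}+\gamma}\le(\varepsilon')^{m_{i-1}+\gamma}$.

So $z(t)\in G_{\varepsilon'}$. The ratio $|\xi_1(t)|/(\varepsilon')^w$ has a positive limit, because $Y_1(\tau_*)\ne0$. The bound on $\theta$ holds because $z$ stayed in $U$. Thus (20) holds with $C_0=\nu$ for large $\nu$, a contradiction.

**Step 6: Conclusion.** Let $z(0)\in G_\varepsilon$ with $\varepsilon\le\varepsilon_1\le\varepsilon_0$. Apply (20) repeatedly until the scale exceeds $\varepsilon_1$. The scales at which these steps begin sum to at most $2\varepsilon_1$. Hence
$$|\xi_1(t)|\ge\varepsilon_1^w/C_0\quad\text{for some }t\le2C_0\varepsilon_1. \tag{21}$$

The initial states in part (1) belong to $G_\varepsilon$ with $\varepsilon=|\xi_1(0)|^{1/w}$. Given $0<t\le2C_0\varepsilon_0$, put $\varepsilon_1=t/(2C_0)$. Either $\varepsilon\le\varepsilon_1$ and (21) applies, or already $|\xi_1(0)|>\varepsilon_1^w$. Since $|y|$ is an increasing function of $|\xi_1|$ and is comparable to it near zero, the lower bound in (9) follows.

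For existence and the upper bound, apply Step 3 on $0\le\tau\le1$ with $\varepsilon=\max\{t,|\xi_1(0)|^{1/w}\}$, taking $\delta$ and $T$ small.

For part (2), take the interior of $\bigcup_{\varepsilon\le T/(2C_0)}G_\varepsilon$. It contains all sufficiently small states with $X\in O_N$ and $a_i=0$ for $i\in I$. Estimate (21) applies throughout this set. ∎

### C. Proof of Theorem 3.5

For $n=2$, condition (8) is empty and $I=\emptyset$. Every nonzero $z=(\xi_1,\xi_2,a_2)\in\mathcal C$ therefore belongs to some $G_\varepsilon$. By (21), for each $\Theta>0$ there is $\delta_\Theta>0$ such that:

(∗) No solution with $z(t_0)\in\mathcal C\setminus\{0\}$ and $\theta(t_0)\in[0,\Theta]^2$ satisfies $|z(t)|\le\delta_\Theta$ for all $t\ge t_0$.

The curve $X=(x_1,x_2,a_2)$ has the same signs as $z$. It satisfies (1) on every compact time interval, as the following three cases and their mirror images show.

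- If $x_2>0$, then $\dot x_1\ge f_1(0,x_2)-L|x_1|>-L|x_1|$ by (10).
- If $a_2>0\ge x_2$, then $\zeta_2<0$, so (D) gives $u>0$. Thus $\dot x_2\ge f_2(x_1,0,u)-L|x_2|>-L|x_2|$.
- If $x_1<0$ and $a_2\le0$, then $\alpha_1>0$, so $\dot a_2>0$.

The complement of $\mathcal C$ in $\mathbb R^3$ consists of the two open orthants with signs $\pm(+,-,+)$. Hence $x_1(0)a_2(0)\le0$ implies $z(0)\in\mathcal C$. Since $\mathcal C$ is closed, Lemma 2.2 shows that $z$ stays in $\mathcal C$ until it first vanishes.

It cannot vanish. If it did, we could continue it from its first zero by $z\equiv0$, with $\theta$ following its own equation. This would contradict (∗), with $t_0$ slightly before that zero and $\Theta$ a bound for $\theta$. So $z(t)\in\mathcal C\setminus\{0\}$ for all $t$.

Finally, suppose that $\limsup|x(t)|<\delta$. If $\delta$ is small, the adaptive law eventually gives $\theta_1\le1$. Then $\limsup|\alpha_1|=O(\delta^{r_1})$, and the filter gives $\limsup|a_2|\le\limsup|\alpha_1|$. Thus $\zeta_2$ is eventually small, and eventually $\theta_2\le1$ as well. For a sufficiently small $\delta$, independent of the solution, this contradicts (∗) with $\Theta=1$. ∎

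### D. Proof of Theorem 3.6

**Step 1: A family of neighbourhoods.** Fix $\Theta>0$. For $R>0$, define
$$Z_1=R,\qquad A_i=k_iZ_i^{r_i},\qquad Z_{i+1}=A_i/4,\qquad\omega_i=A_i/Z_i.$$
Then $Z_i$ and $\omega_i$ are constant multiples of $R^{P_{i-1}}$ and $R^{-d_i}$. By (6) and (11), $d_1<\dots<d_n$. Hence, as $R\to0$,
$$\omega_i=o(\omega_{i+1}),\qquad Z_j=o(A_i)\quad(j\le i). \tag{22}$$

Choose $\eta_n,\eta_{n-1},\dots,\eta_1>0$, in this order, so that
$$\eta_i\le\tfrac18\min\{1,g_i\},\qquad 2\ell_{i+1}(8\eta_i)^{r_{i+1}}\le\tfrac14k_{i+1}\eta_{i+1}\quad(i<n).$$
Take polynomials $Q_i$ with $|Q_i(s)-\lceil s\rfloor^{r_i}|\le\eta_i/4$ on $[-1,1]$. Put
$$s_i=\zeta_i/Z_i\quad(i\le n),\qquad e_i=a_{i+1}/A_i+Q_i(s_i)\quad(i<n).$$
Let $B(R)$ be the set of $z$ with $|s_i|\le1$ and $|e_i|\le\eta_i$ for all $i$. The origin satisfies these inequalities strictly. On $B(R)$ we have $a_i,\xi_i=O(Z_i)$, so $B(R)$ shrinks to the origin and lies in $U$ for small $R$.

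**Step 2: Bounds on the filter derivatives.** For small $R$, we claim that $|v_i|\le\eta_iA_i/4$ on $B(R)$. This is true for $v_1=0$. If it holds for $i$, then (5) and (22) give
$$\big|\alpha_i/A_i+\lceil s_i\rfloor^{r_i}\big|\le\eta_i/2. \tag{23}$$
For $i<n$, it follows that
$$\big|(\alpha_i-a_{i+1})/A_i+e_i\big|\le3\eta_i/4. \tag{24}$$
Thus $|\alpha_i-a_{i+1}|\le8\eta_iZ_{i+1}$, and the choice of $\eta_i$ gives the claim for $i+1$.

**Step 3: Invariance.** Let $R(t)>0$ be small, with $|\dot R|\le g_1A_1/8$. The logarithmic derivatives of $Z_i$ and $A_i$ are $O(\omega_1)$. By (22), $|\dot Z_i|\le g_iA_i/8$ for all $i$. Also $\dot s_i=O(\omega_i)$ on $B(R(t))$.

Suppose that $s_i=1$. For $i<n$,
$$\xi_{i+1}=a_{i+1}+\zeta_{i+1}\le A_i\big(-1+\tfrac54\eta_i+\tfrac14\big)\le-A_i/2.$$
For $i=n$, the bound $u\le-A_n/2$ follows from (5) for (D) and from (23) for (F). Hence
$$\dot\zeta_i\le-g_iA_i/2+\eta_iA_i/4+o(A_i)\le-g_iA_i/4,$$
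and so $\dot s_i<0$.

Suppose that $e_i=\eta_i$. By (24), $\alpha_i-a_{i+1}\le-\eta_iZ_{i+1}$. Thus $v_{i+1}/A_i\le-c\,\omega_{i+1}$ for a constant $c>0$, and (22) gives
$$\dot e_i\le-c\,\omega_{i+1}+O(\omega_i)<0.$$

The opposite faces are treated in the same way. Therefore a solution that starts with strict inequalities and with $\theta(0)\in[0,\Theta]^n$ never reaches a face of $B(R(t))$.

**Step 4: Conclusion.** Taking $R$ constant proves stability, since $\Theta$ and $R$ can be arbitrarily small. Taking $\dot R=-g_1k_1R^{r_1}/8$ shows that $z$ vanishes at the time
$$\frac{8R(0)^{1-r_1}}{g_1k_1(1-r_1)}.$$
It stays at zero afterwards, by invariance for every small constant $R$. The adaptive law then drives $\theta$ to zero in finite time. ∎
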